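# Exact binomial bounds for ensembles of independent classifiers under probabilistic voting

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of a majority vote of independent, equally accurate classifiers is a binomial tail. This paper asks how much worse an ensemble can be when its independent members vote with arbitrary probabilities and differ in accuracy.

The answer rests on a sharp form of Hoeffding's inequality. Let $S$ be a sum of $k$ independent $[0,1]$-valued variables, and let $s=ES$. We prove that $\Pr(S\ge t)$ is at most the probability that a binomial variable with parameters $k$ and $s/k$ reaches $t$. This holds for every integer $t\ge s+2$, and for every integer $t$ with $s+1\le t\le\lceil k/2\rceil$. Identically distributed Bernoulli variables give equality. For these thresholds, the result removes the factor $e$ from Bentkus's bound.

Consequently, for even $k$ and mean member accuracy at least $1/2+1/k$, the binomial tail is the exact worst-case accuracy of uniform probabilistic voting, with any number of classes. We also give upper bounds for members below chance level, and bounds for weighted voting by members of equal accuracy.

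## 1 Introduction

Many ensembles predict by averaging the class probabilities of their members. A basic question is what the accuracies of the members imply about the accuracy of the average.

Bouckaert [5] showed that without assumptions on dependence they imply little. With mean member accuracy $\bar A$ and $|Y|$ classes, the ensemble accuracy ranges from $2\bar A-1$ to $|Y|\bar A$. He then turned to independent members, for which he gave the binomial formula for two classes, equal accuracies and uniform democratic voting. For independent members with probabilistic voting, several classes or unequal weights, he gave only qualitative remarks. Later work includes exponential bounds for multi-class voting [1], large deviation results for averaged scores [14], and sharp two-moment bounds for conditionally independent binary votes [13].

For probabilistic voting, the question is an extremal problem that goes back to Hoeffding and Shrikhande [11]. How large can $\Pr(S\ge t)$ be, if $S$ is a sum of $k$ independent $[0,1]$-valued variables and $ES=s$? Hoeffding's inequality [10] gives the right exponent, and Talagrand [17] supplied a missing factor in front of the exponential. Write

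$$B(k,p,t)=\sum_{j\ge t}\binom kj p^j(1-p)^{k-j}.$$

Bentkus [4] proved $\Pr(S\ge t)\le e\,B(k,s/k,t)$ for integer $t$. Exact bounds are known for symmetric variables [7].

We prove that

$$\Pr(S\ge t)\le B(k,s/k,t)\tag{1}$$

for integers $t\ge s+2$, and for integers $t$ with $s+1\le t\le\lceil k/2\rceil$. The variables may have different distributions and different means. Since (1) is attained, it solves the extremal problem at these thresholds. To our knowledge it has not been proved before.

The proof builds on an idea of Vlassis and Thomas [18]. To settle a conjecture of Gaffke [8], they replaced a product of two-point distributions by distributions on chains. They inserted one variable at a time and controlled each insertion by log-concavity. Their variables have a common mean, and for that case our Lemma 3.5 is close to their theorem. We use no statement from their paper.

The main new steps are a polynomial description of chains that allows different means, and an operation for a variable whose whole range lies below the mean of another. We also identify the extreme cases of the resulting bound.

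Section 2 fixes notation. Section 3 proves (1), and Section 4 derives the bounds for ensembles. We end with the cases that remain open.

## 2 Terms and definitions

An instance $\mathbf x$ and its class $y\in Y$ are drawn at random, where $Y$ is finite and $|Y|\ge2$. Member $i$ outputs a distribution $P_i(\cdot|\mathbf x)$. *Probabilistic voting* with weights $w_i\ge0$, $\sum_{i=1}^k w_i=1$, predicts a class that maximizes $\sum_i w_iP_i(\cdot|\mathbf x)$. The voting is *uniform* if all weights are $1/k$. *Democratic voting* is the special case in which every $P_i$ is a point mass.

Let $X_i=P_i(y|\mathbf x)$ be the vote of member $i$ for the correct class. Following [5], the *accuracy* of the member is $A_i=EX_i$, and $\bar A=\sum_iw_iA_i$. The members are *independent* if the $X_i$ are. The ensemble accuracy $A$ is the probability of a correct prediction. However ties are broken,

$$\Pr\Big(\sum_iw_iX_i>\tfrac12\Big)\le A\le\Pr\Big(\sum_iw_iX_i\ge\tfrac1{|Y|}\Big).\tag{2}$$

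We use three published results.

**(H)** Hoeffding [9, Theorem 4]. Inequality (1) holds for independent *Bernoulli* variables and every integer $t\ge s+1$.

**(CS)** Curry and Schoenberg [6]. Let $x_0,\dots,x_{n+1}$ be real numbers, not all equal, and let $\zeta$ differ from all of them. Let $\Delta_\zeta$ be the section $\{u\ge0:\sum u_j=1,\ \sum x_ju_j=\zeta\}$ of the simplex. The divided difference of $z\mapsto(z-\zeta)_+^n$ at the $x_j$ is the $n$-dimensional volume of $\Delta_\zeta$, times a positive constant that does not depend on $\zeta$.

**(AF)** The mixed volume $V$ of $n$ convex bodies in $\mathbb R^n$ is symmetric and Minkowski linear in each argument. It is positive on bodies with interior, and it equals the volume when all arguments agree. It satisfies the Alexandrov–Fenchel inequality $V(C,C',\dots)^2\ge V(C,C,\dots)V(C',C',\dots)$, where the remaining arguments are the same in all three terms [15].

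We also use the standard fact that a distribution on $[0,1]$ is a mixture of distributions on at most two points of $[0,1]$, all with the same mean. So it suffices to prove our tail bounds for two-point variables.

## 3 Bounds for sums of independent votes

The proof of (1) has four steps:

- describe distributions on chains by polynomials;
- write the distribution of the sum as a mixture of chains, and bound their tails by probabilities involving exponential variables;
- show that the largest such probabilities are binomial tails;
- compare these binomial tails with each other.

### 3.1 Chains

We work with real numbers called *knots*. Each is marked *low* or *high*, and every low knot is smaller than every high knot. For a rational function $R(z)$ whose poles are knots, let $\langle R\rangle$ be the sum of its residues at the low knots. The *degree* of $R$ is the degree of its numerator minus that of its denominator.

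Call $R$ *separated* if, in lowest terms, it is a quotient of monic polynomials with at least one low pole and one high pole, and all its zeros are real and lie strictly between its low and high poles.

**LEMMA 3.1** *Let $R$ be separated. If it has degree $-2$, then $-\langle R\rangle>0$. If it has degree $-4$, then $\langle zR\rangle^2\ge\langle R\rangle\langle z^2R\rangle$.*

**Proof:** Let $R=\prod_{i=1}^n(z-\zeta_i)/\prod_{j=0}^{n+1}(z-x_j)$, and let $I$ be the open interval between the low and high poles. The residues sum to zero, so $-\langle R\rangle$ is the sum of the residues at the high poles. If all $\zeta_i$ equal $\zeta\in I$, this sum is the divided difference in (CS).

The support function of $\Delta_\zeta$ in direction $\xi$ is the upper concave envelope of the points $(x_j,\xi_j)$, evaluated at $\zeta$. It is affine in $\zeta$ on $I$. So $V(\Delta_{\zeta_1},\dots,\Delta_{\zeta_n})$ is symmetric and affine in each $\zeta_i\in I$. The same is true of $-\langle R\rangle$. A symmetric multi-affine function is determined by its diagonal, so $-\langle R\rangle$ is a fixed positive multiple of this mixed volume. This proves the first claim.

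For $R$ of degree $-4$, take distinct $\zeta,\zeta'\in I$. By (AF),

$$\langle(z-\zeta)(z-\zeta')R\rangle^2-\langle(z-\zeta)^2R\rangle\langle(z-\zeta')^2R\rangle\ge0.$$

The left side equals $(\zeta-\zeta')^2(\langle zR\rangle^2-\langle R\rangle\langle z^2R\rangle)$. □

A *step* is a pair $(a,b)$ of a low and a high knot. For a list of steps $(a_1,b_1),\dots,(a_r,b_r)$, put

$$\pi_j=\prod_{l\le j}(z-b_l)\prod_{l>j}(z-a_l)\quad(0\le j\le r),\qquad W_j=(z-a_j)\pi_j\quad(1\le j\le r).$$

Let $\sigma_j$ be the sum of the zeros of $\pi_j$, so that $\sigma_0<\dots<\sigma_r$.

**LEMMA 3.2** *Every monic polynomial $N$ of degree $r$ has a unique expansion $N=\sum_j\nu_j\pi_j$. The coefficients sum to 1, and $\sum_j\nu_j\sigma_j$ is the sum of the zeros of $N$. For $j\ge1$,*

$$\sum_{l\ge j}\nu_l=\langle N/W_j\rangle.\tag{3}$$

**Proof:** If $l<j$, then $\pi_l/W_j$ has only high poles. If $l\ge j$, it has only low poles and behaves like $1/z$ at infinity. So $\langle\pi_l/W_j\rangle$ is 0 in the first case and 1 in the second. This shows that the $\pi_l$ are linearly independent, and it gives (3). The other claims follow by comparing the coefficients of $z^r$ and $z^{r-1}$. □

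The *chain* with these steps and polynomial $N$ is the measure with mass $\nu_j$ at $\sigma_j$. We never need these masses to be nonnegative. A *mixture* always has nonnegative weights that sum to 1.

A variable on $\{a,b\}$ with mean $\mu$ is the chain with one step and polynomial $z-\mu$. If $N(b_1)=0$, then $\nu_0=0$. In that case we may *delete the first step*: remove it, divide $N$ by $z-b_1$, and translate the resulting chain by $b_1$. This leaves the measure unchanged.

Let $M$ be a monic polynomial whose zeros are real and exceed all low knots. A high knot is *free* if it exceeds all zeros of $M$, and *parked* otherwise. We say that $M$ *fits* a list of steps if $b_1$ is free and $M$ is divisible by the product of $z-h$ over the parked knots $h$ of the list.

**LEMMA 3.3** *Take $r\ge1$ steps and a further step $(a,b)$. Let $M$ have degree $r$ and fit the list with $(a,b)$ appended. Let $\rho$ be a signed measure on $\{0,\dots,r\}\times\{a,b\}$ such that*

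$$\sum_j\rho(j,a)\pi_j=qM,\qquad\sum_{j,x}\rho(j,x)(z-x)\pi_j=(z-\eta)M,\tag{4}$$

*where $q>0$ and $\eta>a$. Put*

$$D_j(P)=-\Big\langle\frac{PM}{(z-a)(z-b)W_j}\Big\rangle,$$

*and suppose that*

$$D_1(z-\eta)\ge qD_1(z-a).\tag{5}$$

*Then the image of $\rho$ under $(j,x)\mapsto\sigma_j+x$ is a mixture of the $r+1$ chains with polynomial $(z-\eta)M$ that arise by inserting $(a,b)$ into the list.*

So, under (5), adding a variable to a chain gives a mixture of chains that all have the same mean.

**Proof:** Write $u=z-a$. Parked poles cancel against $M$, so Lemma 3.1 gives $D_j(u)>0$. For $j<r$, let

$$R=\frac{M}{(z-a)(z-b)(z-b_{j+1})W_j},\qquad m_i=-\langle u^iR\rangle.$$

This $R$ is separated and has degree $-4$. Since $(z-b_{j+1})W_j=(z-a_j)W_{j+1}$, expanding gives

$$D_j(1)D_{j+1}(u)-D_{j+1}(1)D_j(u)=(b_{j+1}-a_j)(m_1^2-m_0m_2).$$

The last factor is unchanged when $u$ is replaced by $z$, so it is nonnegative by Lemma 3.1. Hence

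$$D_j(z-\eta)/D_j(u)=1-(\eta-a)D_j(1)/D_j(u)$$

is nondecreasing in $j$. By (5), the numbers $\theta_j=qD_j(u)/D_j(z-\eta)$ satisfy $1\ge\theta_1\ge\dots\ge\theta_r>0$. Put $\theta_0=1$ and $\theta_{r+1}=0$.

Give weight $\theta_J-\theta_{J+1}$ to the chain in which the new step follows $J$ old steps. Regard this chain as a measure on the path $(0,a),\dots,(J,a),(J,b),\dots,(r,b)$. By (3), it gives the event that the first coordinate is at least $j$ the mass

$$G_j=\Big\langle\frac{(z-\eta)M}{(z-b)W_j}\Big\rangle\ \text{ if }J<j,\qquad G_j+(b-a)D_j(z-\eta)\ \text{ if }J\ge j.$$

The mixture therefore gives this event the mass $G_j+(b-a)qD_j(u)$.

Let $\bar N=\sum_{j,x}\rho(j,x)\pi_j$. By (4), $(z-\eta)M=(z-b)\bar N+(b-a)qM$. So by (3), $\rho$ gives the event the same mass. Both measures have total mass 1, and hence their difference $\rho'$ satisfies $\rho'(j,b)=-\rho'(j,a)$ for all $j$.

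Both measures also satisfy the second identity in (4), so $(b-a)\sum_j\rho'(j,a)\pi_j=0$. Thus $\rho'=0$. □

One case will be called *ordinary insertion*. Let $\rho$ be the product of a chain with polynomial $M$ and a variable on $\{a,b\}$ with mean $\eta\in(a,b)$, where $M$ fits as in the lemma. Then (4) holds with $q$ equal to the probability of $a$. Condition (5) holds because $z-\eta=q(z-a)+(1-q)(z-b)$, and $D_1(z-b)>0$ by Lemma 3.1.

### 3.2 Variables with different means

Ordinary insertion may be impossible when the mean of one variable exceeds the largest value of another. The next lemma deals with this for variables whose smaller value is 0.

Call a chain *admissible* if it has no steps, or if its low knots are all 0 and its polynomial is $(z-\zeta)M$, where $M$ fits the steps and $0<\zeta\le b_1$.

**LEMMA 3.4** *Let $S$ be a sum of $k$ independent nonconstant variables, each taking the value 0 and one positive value, its* top. *Suppose that the tops are distinct. Then the distribution of $S$ is a finite mixture of measures with mean $ES$. Each is an admissible chain translated by some $c\ge0$. The chain has at most $k$ steps, and its high knots are among the tops.*

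**Proof:** A *state* consists of a translated admissible chain and a set of waiting variables. It represents their convolution. We require every waiting top to exceed all zeros of $M$ and to be smaller than every free knot.

Initially the chain has no steps and all variables are waiting. While a variable is waiting, we apply the first applicable rule below. Each rule writes the state as a mixture of states with the same mean.

*Rule 1: the chain has no steps.* Make the waiting variable with the largest top into a chain with one step.

*Rule 2: $\zeta=b_1$.* Delete the first step. Continue to delete the first step as long as its high knot is parked. If steps remain, the polynomial has more zeros than there are parked knots. Take as the new $\zeta$ a zero that is not needed to cancel a parked knot. It is smaller than the new $b_1$, which is free.

*Rule 3: $\zeta$ is smaller than every waiting top.* Apply ordinary insertion to the waiting variable with the largest top. The new $M$ is $(z-\zeta)M$, and the new $\zeta$ is the mean of this variable. Its top becomes the smallest free knot and exceeds the new $\zeta$. So every resulting chain gives a state.

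*Rule 4: the smallest waiting top $b$ satisfies $b\le\zeta<b_1$.* Let $\mu$ be the mean of that variable. Put

$$v=b-\mu,\qquad\tau=\min(\mu,\,b_1-\zeta),\qquad\omega=\frac{v(\zeta-b)}{(v+\tau)(\zeta+\tau-b)}\in[0,1).$$

Let $\rho_0$ be the product of the chain and the variable. Let $\rho_1$ be the same product with $\zeta+\tau$ and $\mu-\tau$ in place of $\zeta$ and $\mu$. Define $\rho$ by

$$\rho_0=\omega\rho_1+(1-\omega)\rho.$$

The product $\rho_1$ gives a state. In it, either the variable is zero and is dropped, or Rule 2 applies next.

For $\rho$, the two sums in (4) are

$$\frac{v(z-\zeta)-\omega(v+\tau)(z-\zeta-\tau)}{b(1-\omega)}\,M,\qquad\frac{(z-\zeta)(z-\mu)-\omega(z-\zeta-\tau)(z-\mu+\tau)}{1-\omega}\,M.$$

Both fractions vanish at $z=b$, by the choice of $\omega$. The second is a monic quadratic whose zeros sum to $\zeta+\mu$. So (4) holds with $(z-b)M$ in place of $M$, and with

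$$q=\frac{v(v+\tau)}{b(\zeta+\tau-\mu)},\qquad\eta=\zeta-v>0.$$

The polynomial $(z-b)M$ fits the extended list, with $b$ as a new parked knot.

For linear $P$, the fraction defining $D_1(P)$ now has degree $-2$, and its only high pole is $b_1$. Hence $D_1(P)=P(b_1)M(b_1)/b_1^{r+1}$, where $M(b_1)>0$. So (5) says that $1-\eta/b_1\ge q$. Since $b\le\zeta+\tau\le b_1$, we have $v/b\le1-\mu/(\zeta+\tau)$, and therefore

$$q\le\frac{v+\tau}{\zeta+\tau}=1-\frac\eta{\zeta+\tau}\le1-\frac\eta{b_1}.$$

Lemma 3.3 applies. In the chain where the new step comes first, delete that step. Every resulting chain then gives a state, with $\eta$ as its new $\zeta$.

Consider the number of steps plus twice the number of waiting variables. It decreases under every rule, if an outcome $\rho_1$ is counted together with the deletion that follows it. So the process ends. □

A *window* consists of knots $x_0,\dots,x_r\in[0,1]$ and a number $\mu\in[0,1]$. Its *total* is $T=\sum_jx_j$, and its *excess* is $T-r\mu$. Its *value* is

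$$K=\Pr(U<0),\qquad U=\sum_{j=0}^r(x_j-\mu)E_j,$$

where the $E_j$ are independent exponential variables with mean 1. This is the form of Gaffke's statistic [8].

If $\mu$ lies strictly between the low and high knots, then

$$K=\Big\langle\frac{(z-\mu)^r}{\prod_j(z-x_j)}\Big\rangle.\tag{6}$$

For distinct knots, this follows from the partial fraction expansion of the Laplace transform of $U$. The general case follows by continuity.

If $n$ knots equal 1 and the others equal 0, where $1\le n\le r$, then $K$ is the probability that a $\mathrm{Beta}(n,r+1-n)$ variable is below $\mu$. That is,

$$K=B(r,\mu,n).\tag{7}$$

**LEMMA 3.5** *Let $S$ be a sum of at most $k$ independent variables, each with values in $\{0,b_i\}$ for some $b_i\in(0,1]$. Let $s=ES$ and $\delta>1$.*

*(a) If $\Pr(S\ge s+\delta)$ is positive, it is at most the value of a window with excess $\delta$, $r\le k$ and $r\mu\le s$.*

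*(b) If $\Pr(S\le s-\delta)$ is positive, it is at most the value of a window with excess $\delta$, $r\le k$ and $r(1-\mu)\le s$.*

**Proof:** Constant variables can be dropped. Suppose first that the $b_i$ are distinct. One of the translated chains in Lemma 3.4 gives the event at least the same mass as $S$ does. Let $N$ be its polynomial, and put $R=N/W_j$ with $j$ as follows.

- In (a), $j$ is the first index with $c+\sigma_j\ge s+\delta$, and the mass is $\langle R\rangle$.
- In (b), $j$ is the first index with $c+\sigma_j>s-\delta$, and the mass is $1-\langle R\rangle$.

Admissibility gives $c\le s\le c+\sigma_r$. Since the mass is positive, $j$ exists and $j\ge1$.

Call the sum of the poles of $R$ minus the sum of its zeros the excess of $R$. It equals $c+\sigma_j-s$. This is at least $\delta$ in (a) and at most $1-\delta$ in (b). The zeros of $R$ sum to at most $s$.

Cancel the parked poles. One zero then lies between 0 and the largest high pole, and all others lie between 0 and the smallest high pole. Let the zeros vary over these closed intervals, keeping their sum fixed. Maximize $\langle R\rangle$ in (a), and minimize it in (b). Among the optimal choices, take one with the largest sum of squares. If a zero is at an end of its interval, cancel it against that pole and repeat.

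This procedure preserves the excess and does not increase the sum of the zeros. Poles of both kinds always remain. Indeed, without low poles we would have $\langle R\rangle=0$ and positive excess. Without high poles we would have $\langle R\rangle=1$ and excess at most 0. Each of these contradicts either the positive mass or the sign of the excess.

At the end, all zeros are interior to their intervals. As in Hoeffding's argument [9], they are equal. For when the sum of two zeros is fixed, $\langle R\rangle$ is affine in their product. At an interior optimum with two unequal zeros it is constant in that product, so they could be moved apart.

By (6), $\langle R\rangle$ is now the value of a window with $r\mu\le s$. In (b), replace every $x_j$ by $1-x_j$ and $\mu$ by $1-\mu$. This turns the value into $1-\langle R\rangle$ and makes the excess at least $\delta$. In both cases, lower the knots until the excess equals $\delta$. This does not decrease the value.

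If the $b_i$ are not distinct, decrease them slightly to make them distinct. Decrease $\delta$ slightly as well, so that the event does not shrink. Then take a convergent subsequence of the resulting windows. The value is continuous at the limit, since a window with excess greater than 1 has a knot different from $\mu$. □

### 3.3 The extreme windows

We next show that the value of a window is largest when its knots are 0 or 1. Studying the mode of a density with two added summands is a device used by Székely and Bakirov [16] for Gaussian quadratic forms.

**LEMMA 3.6** *Consider a window with excess $\delta>1$ and positive value. Let $\ell$ be its largest knot below $\mu$. Let each of $u\le v$ be a knot or equal to $\mu$, with not both equal to $\mu$. Suppose that*

$$\delta>1+\mu+\ell-u-v.\tag{8}$$

*For small $\varepsilon>0$, the following moves preserve the excess and strictly increase the value.*

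*(i) If $u$ and $v$ are two of the knots, replace them by $u-\varepsilon$ and $v+\varepsilon$.*

*(ii) If one of them is $\mu$ and the other is a knot, move that knot away from $\mu$ by $\varepsilon$, and move $\mu$ in the same direction by $\varepsilon/r$.*

**Proof:** Since $\sum_j(x_j-\mu)=\delta-\mu>1-\mu$, at least two knots exceed $\mu$. Let $f$ be the density of $U+(u-\mu)E+(v-\mu)E'$, where $E$ and $E'$ are further independent exponential variables. Write this sum as $\sum_i\lambda_iE_i$, keeping only nonzero coefficients. There are at least four of them, so $f$ is twice continuously differentiable. It is also positive and log-concave.

We claim that $f'(0)>0$. Otherwise $f$ has a maximum at some $m\le0$. Let $f_i$ be the density obtained by adding an independent copy of $\lambda_iE_i$. Laplace transforms give

$$\lambda_if_i'=f-f_i,\qquad\xi f(\xi)=\sum_i\lambda_if_i(\xi).\tag{9}$$

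Put $e_i=1-f_i(m)/f(m)\ge0$. Evaluate the second identity and its first two derivatives at $m$. This gives

$$\sum_i\lambda_i=m+\sum_ie_i\lambda_i,\qquad\sum_ie_i=1,\qquad\sum_i\frac{e_i}{\lambda_i}=-\frac{mf''(m)}{f(m)}\le0.$$

Put $\alpha=1-\mu$ and $\beta=\mu-\ell$. Each $\lambda_i$ lies in $(0,\alpha]$ or is at most $-\beta$. In both cases $\lambda_i\le\alpha-\beta+\alpha\beta/\lambda_i$. Hence $\sum_i\lambda_i\le\alpha-\beta$. But $\sum_i\lambda_i=\delta+u+v-3\mu$, so this contradicts (8). The claim follows.

Let $g(x)$ be the density at 0 of $U+(x-\mu)E$. Weighting an exponential variable by its size gives the sum of two independent copies, so $\partial K/\partial x_j=-g(x_j)$.

The identities (9) also hold for the density of $U$. Differentiating the second at 0 gives $\sum_jg(x_j)=rg(\mu)$, so $\partial K/\partial\mu=rg(\mu)$. Laplace transforms also give

$$g(u)-g(v)=(v-u)f'(0).$$

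So the derivative of $K$ along move (ii) is $(v-u)f'(0)>0$. Along move (i) it is $(v-u+2\varepsilon)f'(0)$, with $f$ taken for the moved window. By continuity, this is positive for small $\varepsilon>0$. □

For fixed $k$ and $\delta\ge1$, and integers $n\le k$, define

$$F(n)=B\Big(k,\frac{n-\delta}k,n\Big)\ \text{ if }n>\delta,\qquad F(n)=0\ \text{ otherwise}.$$

**LEMMA 3.7** *Consider a window with $r\le k$, excess $\delta$ and value $K>0$. Let $n_0$ be an integer.*

*(a) If $\delta>1$ and $T\le n_0$, then $K\le F(n)$ for some $n\le n_0$.*

*(b) If $\delta>2$ and $r-T\le k-n_0$, then $K\le F(n)$ for some $n\ge n_0$.*

**Proof:** By compactness, there is a window of largest value under the stated constraints. Deleting a knot equal to $\mu$ preserves the value, the excess and the constraints, so we may assume that there is none. Call a knot *interior* if it is neither 0 nor 1. We show that no knot is interior.

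(a) If $\ell>0$, move (ii) with $(u,v)=(\ell,\mu)$ increases the value and decreases $T$. So $\ell=0$, and all interior knots exceed $\mu$. If there are two of them, move (i) increases the value. If there is exactly one, then $T$ is not an integer, so $T<n_0$. Move (ii) is then allowed and increases the value.

(b) If there are at least two interior knots, let $u\le v$ be the two largest. Then $\ell\le v$, so (8) holds and move (i) increases the value. If there is exactly one, it is at least $\ell$, and $T$ is not an integer. Move (ii) is then allowed and increases the value.

By (7), the largest value is $B(r,\mu,T)$, where $T=r\mu+\delta$ is an integer. Add $k-r$ constant Bernoulli variables, equal to 0 in (a) and to 1 in (b). By (H), the value is at most $F(T)$ in (a) and at most $F(T+k-r)$ in (b). □

### 3.4 Binomial tails at a fixed distance from the mean

For $\delta=1$, the sequence $F$ is the subject of a conjecture of Chvátal, settled in [12, 2]. We need its shape for every $\delta\ge1$.

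**LEMMA 3.8** *The sequence $F$ is first nondecreasing and then nonincreasing. It is nondecreasing on $n\le\lceil k/2\rceil$.*

**Proof:** Let $\delta<n\le k-1$, and put $m=k-n$ and $d=m+\delta$. Integrating $\partial B(k,p,n+1)/\partial p$ shows that $F(n+1)-F(n)$ is a positive multiple of $Q(n)-1$, where

$$Q(n)=\int_0^1h(u)\,du,\qquad h(u)=\Big(1+\frac u{n-\delta}\Big)^n\cdot\frac md\Big(1-\frac ud\Big)^{m-1}.$$

Regard $n$ as real. For the first claim, it suffices to show that $Q'(n)<0$ whenever $Q(n)=1$.

The first factor of $h$ is nonincreasing in $n$, because $u\le\delta$ and $\ln(1+x)\le x$. Let $\psi(u)$ be the derivative with respect to $m$ of the logarithm of the second factor. Then

$$\psi(0)=\frac\delta{md},\qquad\psi'(u)=-\frac{\delta+1-u}{(d-u)^2},$$

and it suffices to show that $\int_0^1h\psi>0$.

The function $h$ is log-concave, with $h(0)=m/d<1=\int_0^1h$. So $\int_0^u(h-m/d)$ first increases, then possibly decreases, and ends positive. Hence $\int_u^1h<1-mu/d$ for $u>0$. Integrating by parts and putting $v=1-u$ gives

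$$md\int_0^1h\psi>\delta-\int_0^1\frac{m(\delta+v)(\delta+mv)}{(m-1+\delta+v)^2}\,dv.$$

With $\gamma=(m-1)/(m-1+\delta+v)$, the last integrand is

$$\big(1-\gamma+\gamma(\delta+v)\big)\big(1-\gamma(1-v)\big)\le\delta(1+\gamma v)\big(1-\gamma(1-v)\big)\le\delta\big(1+\gamma(2v-1)\big).$$

Since $\gamma$ is nonincreasing in $v$, we have $\int_0^1\gamma(2v-1)\,dv\le0$. So $\int_0^1h\psi>0$.

For the second claim, let $n\le m-1$ and write $x=\delta-u\ge0$. Then

$$(\ln h)'(u)=\frac x{n-x}+\frac{x+1}{m+x}\ge\frac x{m-1-x}+\frac{x+1}{m+x}\ge\frac{2x+1}m.$$

Also $\ln h(0)\ge-\delta/m$. By Jensen's inequality,

$$\ln Q(n)\ge\int_0^1\ln h\ge-\frac\delta m+\frac1m\int_0^1(1-u)(2\delta+1-2u)\,du=\frac1{6m}>0.\qquad\square$$

**THEOREM 1** *Let $X_1,\dots,X_k$ be independent with values in $[0,1]$. Let $S=\sum_iX_i$ and $s=ES$. Let $t\le k$ be real, and suppose that*

$$t\ge s+2\qquad\text{or}\qquad s+1\le t\le\lceil k/2\rceil.$$

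*Then, with $\delta=t-s$,*

$$\Pr(S\ge t)\le\max\{F(\lfloor t\rfloor),F(\lceil t\rceil)\}.$$

*If $t\le\lceil k/2\rceil$, the maximum is $F(\lceil t\rceil)$. If $t$ is an integer, the bound reads*

$$\Pr(S\ge t)\le B(k,s/k,t),$$

*and Bernoulli variables with mean $s/k$ attain it.*

**Proof:** We may assume that $\delta>2$ in the first case and $\delta>1$ in the second. The boundary cases follow by replacing each $X_i$ by 0 independently with probability $\varepsilon$ and letting $\varepsilon\to0$. We may also assume that $X_i$ takes at most two values $a_i\le b_i$, and that $\Pr(S\ge t)>0$.

The sum $S^-=\sum_i(X_i-a_i)$ has mean at most $s$, and the event $S\ge t$ is the event $S^-\ge ES^-+\delta$. Lemma 3.5(a) bounds its probability by the value of a window with $T\le t$. By Lemma 3.7(a),

$$\Pr(S\ge t)\le F(n_1)\quad\text{for some }n_1\le\lceil t\rceil.$$

If $t\le\lceil k/2\rceil$, Lemma 3.8 finishes the proof.

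Now let $\delta>2$. The sum $S^+=\sum_i(b_i-X_i)$ has mean at most $k-s$, and the event is $S^+\le ES^+-\delta$. Lemma 3.5(b) gives a window with $r-T=r(1-\mu)-\delta\le k-t$. By Lemma 3.7(b),

$$\Pr(S\ge t)\le F(n_2)\quad\text{for some }n_2\ge\lfloor t\rfloor.$$

If $n_1$ or $n_2$ is one of $\lfloor t\rfloor$ and $\lceil t\rceil$, we are done. Otherwise $n_1<\lfloor t\rfloor<n_2$, and Lemma 3.8 gives $F(\lfloor t\rfloor)\ge\min\{F(n_1),F(n_2)\}$. □

## 4 Ensemble accuracy

### 4.1 Uniform probabilistic voting with multinomial class

**THEOREM 2** *Consider uniform probabilistic voting by $k$ independent members, whose accuracies may differ. Ties may be broken in any way.*

*(a) If $k$ is even and $\bar A\ge\frac12+\frac1k$, then $A\ge B(k,\bar A,\frac k2+1)$.*

*(b) If $k$ is odd and $\bar A\ge\frac12+\frac1k$, then $A\ge B(k,\bar A-\frac1{2k},\frac{k+1}2)$.*

*(c) If $|Y|$ divides $k$ and $\bar A\le\frac1{|Y|}-\frac1k$, then $A\le B(k,\bar A,\frac k{|Y|})$.*

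*There are ensembles and tie rules that attain (a) and (c).*

In words, under the conditions of (a), neither fractional votes nor unequal accuracies can make an ensemble worse than the binomial formula with ties counted as errors.

**Proof:** For (a) and (b), use (2) and apply Theorem 1 to the variables $1-X_i$ with $t=k/2$. For (c), apply it to the $X_i$ with $t=k/|Y|$.

To attain the bounds, let each member independently put all its mass on the correct class with probability $\bar A$. For (a), the other members put their mass on one common wrong class, and ties are lost. For (c), they spread it evenly over the wrong classes, and ties are won. □

### 4.2 Non-uniform probabilistic voting with multinomial class

For members of equal accuracy, the reciprocal of the largest weight takes the place of the ensemble size.

**THEOREM 3** *Let $X_1,\dots,X_k$ be independent with values in $[0,1]$ and common mean $\mu$. Let $\kappa$ be a positive integer, and let the weights satisfy $0\le w_i\le1/\kappa$ and $\sum_iw_i=1$. For every integer $t$ with $\kappa\mu+2\le t\le\kappa$,*

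$$\Pr\Big(\sum_iw_iX_i\ge\frac t\kappa\Big)\le B(\kappa,\mu,t).$$

*Equality holds when $\kappa$ Bernoulli variables each have weight $1/\kappa$.*

**Proof:** Assume that each variable has at most two values and that the probability is positive. Put $\delta=t-\kappa\mu$ and $X_i'=\mu+\kappa w_i(X_i-\mu)\in[0,1]$. The event is $\sum_i(X_i'-\mu)\ge\delta$.

Drop the constant variables, and let $r$ remain. By repeated ordinary insertion, their sum is a mixture of chains with polynomial $(z-\mu)^r$. By (3) and (6), the probability is at most the value of a window. Its knots are one extra low knot $x_0$, and one value of each $X_i'$, where these values sum to at least $r\mu+\delta$.

Lower $x_0$ to 0, and lower the high knots towards $\mu$ until the excess is $\delta$. Let $H=\sum_{j\ge1}(x_j-\mu)_+$. Then $\sum_{j\ge1}(\mu-x_j)_+=H-\delta$, and

$$\frac H{1-\mu}+\frac{H-\delta}\mu\le\sum_i\kappa w_i=\kappa.$$

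This is equivalent to $H\le(1-\mu)t$, and also to $H-\delta\le\mu(\kappa-t)$.

Add knots equal to $\mu$ until $r=k+3$. Maximize the value over windows with these $r$ and $\mu$, with $x_0=0$, excess $\delta$ and $H\le(1-\mu)t$. Call a knot interior if it is not in $\{0,\mu,1\}$.

There is at most one interior knot on each side of $\mu$. Otherwise move (i) of Lemma 3.6, applied to the two largest on one side, would increase the value and preserve $H$. Among $x_1,\dots,x_r$, at most $t$ knots equal 1 and at most $\kappa-t$ equal 0. Since $k\ge\kappa$, some knot equals $\mu$.

If $H=(1-\mu)t$, then $H/(1-\mu)$ and $(H-\delta)/\mu$ are integers, so no knot is interior. If $H<(1-\mu)t$, move (i) applied to an interior knot and a knot at $\mu$ would be allowed and would increase the value. So again no knot is interior.

After deleting the knots at $\mu$, (7) gives the value $B(r',\mu,n)$. Here $n=r'\mu+\delta\le t$ and $r'-n\le\kappa-t$. Add $t-n$ constant ones, and enough constant zeros to have $\kappa$ Bernoulli variables. Their means sum to $\kappa\mu$, so (H) bounds the value by $B(\kappa,\mu,t)$. □

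**CONSEQUENCE 4.1** *Consider probabilistic voting by independent members of equal accuracy $\bar A$, with no weight above $1/\kappa$ for an integer $\kappa$.*

*(a) If $\kappa$ is even and $\bar A\ge\frac12+\frac2\kappa$, then $A\ge B(\kappa,\bar A,\frac\kappa2+1)$.*

*(b) If $|Y|$ divides $\kappa$ and $\bar A\le\frac1{|Y|}-\frac2\kappa$, then $A\le B(\kappa,\bar A,\frac\kappa{|Y|})$.*

*Both bounds are attained.*

**Proof:** Combine (2) and Theorem 3, as in the proof of Theorem 2. □

### 4.3 Discussion

Take 100 members with mean accuracy 0.6 under uniform voting. The bounds on the ensemble error are as follows.

| Bound | Assumes independence | Error at most |
|---|---|---|
| Bouckaert [5] | no | 0.8 |
| Hoeffding [10] | yes | 0.130 |
| Bentkus [4] | yes | 0.074 |
| Theorem 2(a), attained | yes | 0.0271 |

Some condition on $\bar A$ is needed in Theorem 2, because constant votes are independent. They give $A=0$ for any $\bar A<1/2$, and $A=1$ for any $\bar A>1/|Y|$. So, under the stated divisibility conditions, the exact lower and upper bounds are each known outside an interval of $\bar A$ of length $1/k$.

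Members trained on the same data are rarely independent. In bagging, however, they are independent once the training set and the test instance are fixed. The theorems then apply to each instance whose mean vote meets their conditions.

Theorem 1 also applies outside ensembles. Applied to the $1-X_i$, it bounds $\Pr(S\le n)$ by the binomial lower tail for every integer $n\le s-2$. In that range, the factor $e$ can be removed from the Bentkus bound used to certify the risk of a predictor with a bounded loss [3].

## 5 Conclusion

Among sums of $k$ independent $[0,1]$-valued variables with a given mean, the binomial has the largest tail at every integer threshold at least 2 above the mean. For thresholds up to $\lceil k/2\rceil$, a distance of 1 suffices. Under the conditions of Theorem 2 and Consequence 4.1, this gives attained accuracy bounds for probabilistic voting by independent members, with any number of classes.

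Three cases remain open:

- The exact bound is not determined at the remaining thresholds within distance 2 of the mean.
- At non-integer thresholds, which include majority votes of odd size, Theorem 1 gives a bound that we do not claim is attained.
- Theorem 3 does not cover ensembles in which both the weights and the accuracies differ.
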